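\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title{Diagonal Methods for Bilevel Optimization without Minimizers:\\ Exact Asymptotics and Selection at Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic behavior of the diagonal proximal-gradient method and of its accelerated variant without assuming that either level of the bilevel program has a solution. For convex data on $\R^n$ that are definable in an o-minimal structure, and for every decay exponent of the regularization, either all runs converge or all runs escape to infinity along one explicit path. On this path the outer function competes with a quadratic regularizer created by the algorithm. When the inner infimum is not attained and the outer function is a norm, we find the critical exponent below which the outer function is minimized at infinity and above which it is ignored. For separable logistic regression with an $\ell^1$ outer function, the critical exponent selects an elastic-net classifier. The proofs rest on a stability estimate for Nesterov's method, obtained from a Lyapunov function with a matrix parameter. A planar example shows that definability cannot be dropped.
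\end{abstract}

\section{Introduction}

In simple bilevel optimization one looks, among the minimizers of an \emph{inner} function, for a point at which an \emph{outer} function is smallest. This models the choice of one solution of an underdetermined problem, such as a sparse predictor that fits given data. We consider the composite form
\begin{equation}\label{eq:bilevel}
\min\ H(x):=h(x)+\hat h(x)\quad\text{subject to}\quad x\in\argmin_{z\in\R^n}\ F(z):=f(z)+\hat f(z),
\end{equation}
where $f,h$ are convex with Lipschitz gradients and $\hat f,\hat h$ are proper, convex and lower semicontinuous. We assume that $F$ and $H$ are bounded from below and finite at a common point. We do not assume that \eqref{eq:bilevel} has a solution, or even that $\argmin F$ is nonempty.

At iteration $k$, a \emph{diagonal method} makes one step of a standard algorithm on $F+\varepsilon_kH$, where
\begin{equation}\label{eq:eps}
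\varepsilon_k:=\frac{c}{(k+\beta)^\delta},\qquad c,\beta,\delta>0.
\end{equation}
Such methods go back to Cabot \cite{cabot} and Solodov \cite{solodov}. Attouch and Czarnecki \cite{ac} and Peypouquet \cite{pey} obtained convergence under a summability condition on the inner function. Merchav, Sabach and Teboulle \cite{mst} added Nesterov momentum. Bo\c t, Chenchene, Csetnek and Hulett \cite{bcch} gave parallel analyses of the proximal-gradient method, for which one sets $\eta=1$, and of the accelerated method, for which $\eta=2$. Under a qualification condition, they proved weak convergence to a solution and the inner rate $o(k^{-\eta})$ in two cases: $\delta=\eta$ with the Attouch--Czarnecki condition, and $\eta(1-1/\rho)<\delta<\eta$ with H\"olderian growth of order $\rho\in(1,2]$.

These analyses compare the iterates with a fixed solution. In overparametrized classification there is none, because the logistic loss of separable data does not attain its infimum. The logistic experiment in \cite[Section 5.2]{bcch}, with $455$ samples in dimension $5456$, is of this type as soon as the samples are linearly independent. The iterates are then unbounded. We ask where they go, and whether they still minimize the outer function.

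\subsection{Contribution}

We study the two algorithms of \cite{bcch}, unchanged, for \emph{tame} data, that is, data definable in an o-minimal structure. This class contains all semialgebraic functions and the usual losses built from $\exp$ and $\log$. Let $s$ be the step size and let $\varepsilon(t)$ interpolate \eqref{eq:eps}. Theorems \ref{thm:first} and \ref{thm:second} show that, for every $\delta>0$, exactly one of the following holds.
\begin{itemize}
\item Finite case: Every run converges, and $x_{k+1}$ minimizes $F+\varepsilon_kH$ on bounded sets up to $o(k^{-\eta})$.
\item Infinite case: Every run satisfies $x_k=z(k)+o(\|z(k)\|)$, where $r(t):=\|z(t)\|\to+\infty$ and
\begin{equation}\label{eq:path}
z(t)=\argmin_{x\in\R^n}\Big\{F(x)+\varepsilon(t)H(x)+\frac{\nu(t)}{2st^\eta}\|x\|^2\Big\},\qquad \nu(t)\sim K\,\frac{tr'(t)}{r(t)}.
\end{equation}
Here $K=1$ if $\eta=1$, and $K=\alpha-1+\lim tr'(t)/r(t)$ if $\eta=2$, with $\alpha>3$ the damping parameter. In particular, $x_k/\|x_k\|$ has a limit that does not depend on the starting point.
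\end{itemize}
No growth condition, Attouch--Czarnecki condition or qualification condition is needed.

Suppose now that $H$ is a norm and that $\inf F$ is not attained. Define $\kappa\in[0,+\infty]$ by
\begin{equation}\label{eq:critical}
\varphi(\rho):=\min_{\|x\|\le\rho}F(x)-\inf F,\qquad \kappa:=\lim_{\rho\to+\infty}\frac{-\log\varphi(\rho)}{\log\rho},\qquad\text{and set}\quad\delta^*:=\eta\,\frac{\kappa+1}{\kappa+2},
\end{equation}
with $\delta^*=\eta$ if $\kappa=+\infty$. Theorem \ref{thm:select} and Proposition \ref{prop:logistic} give the following picture.
\begin{itemize}
\item Case $\delta<\delta^*$: The last iterate solves \eqref{eq:bilevel} \emph{at infinity}. That is, at polynomial rates,
\[
F(x_k)\to\inf F\qquad\text{and}\qquad\frac{H(x_k)}{\min\{H(x):F(x)\le F(x_k)\}}\to1 .
\]
\item Case $\delta>\delta^*$: To leading order, the iterates are those obtained with $H=0$.
\item Case $\delta=\delta^*$: Both regularizers in \eqref{eq:path} can contribute. For separable logistic regression, $x_k/\log k$ tends to the minimizer of $cH+\frac K{2s}\|\cdot\|^2$ among the classifiers with margin at least $\eta$.
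\end{itemize}

\subsection{Relation to previous work}

Beyond \cite{bcch,mst}, the extension to monotone inclusions in \cite{bch} also assumes a solution, and uses a geometric condition for convergence of the iterates. Without geometric conditions, \cite{ltvp} and \cite[Section 4]{bcch} control the distance to a solution set. The sharp bounds of \cite{ssj} concern a fixed regularization parameter. To our knowledge, the case $\argmin F=\emptyset$ has not been analyzed for these methods.

Objectives without minimizers have been studied at a single level. Rosset, Zhu and Hastie \cite{rzh} showed that the exact regularization path of the logistic loss maximizes the margin in the limit. Soudry et al.\ \cite{soudry} showed that gradient descent converges in direction to the Euclidean maximum-margin classifier. The closest result to ours is due to Ji, Dud\'ik, Schapire and Telgarsky \cite{jdst}: gradient descent and the Euclidean regularization path have the same limit direction whenever one of them has one. The idea of comparing iterates with that path is theirs. Formula \eqref{eq:path} adds momentum, nonsmooth terms, a vanishing outer function and the exact speed. Function values of FISTA without minimizers are studied in \cite{bbw}.

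Comparison with a moving minimizer appears in Attouch and Cominetti \cite{acom}. O-minimality has been used for central paths \cite{gp} and for the direction of gradient flows \cite{jt}. Our energy modifies the one in \cite{bcch}, which descends from \cite{sbc,ap}. The additional difficulty with momentum is that two runs can separate exponentially fast \cite{ak}. We show that no run separates from a \emph{tame} curve by more than a constant times the accumulated defect of that curve (Proposition \ref{prop:stability}).

\subsection{Preliminaries and notation}

We write $B(x,\rho)$ for a closed ball, $\iota_P$ for an indicator function and $[\cdot]_+$ for the positive part. The letter $C$ denotes constants that may change from line to line. Fix $\gamma\ge0$ and put $t_k:=k+\gamma+1$. For any object depending on $t$, a subscript $k$ means evaluation at $t=t_k$. Auxiliary functions of $t$ need only be defined for large $t$, and sums start at an index from which their terms are defined.

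We run the algorithms on a general family $\Psi(t,\cdot)=\Phi(t,\cdot)+\hat\Phi(t,\cdot)$, $t\ge t_0$.

\begin{ass}[Monotone family]\label{ass:mono}
Each $\Phi(t,\cdot)$ is convex with an $L(t)$-Lipschitz gradient, where $L:=\limsup L(t)<+\infty$. Each $\hat\Phi(t,\cdot)$ is proper, convex and lower semicontinuous. Each $\Psi(\cdot,x)$ is nonincreasing, and $\inf_{t,x}\Psi(t,x)=0$.
\end{ass}
\begin{ass}[Tameness]\label{ass:tame}
The epigraph of $\Psi$ is definable in an o-minimal structure on the real field.
\end{ass}

Both assumptions are in force unless stated otherwise. Appendix \ref{app:aux} recalls what we need about definable functions; in particular, we may assume that $\exp$ is definable. If $F$ and $H$ are definable, the assumptions hold for
\[
\Psi(t,x):=F(x)+\varepsilon(t)(H(x)-\inf H)-\text{const},\qquad\varepsilon(t):=c\,(t-t_0+\beta)^{-\delta},
\]
with $\Phi(t,\cdot)=f+\varepsilon(t)h$ and $L=L_{\nabla f}$.

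A definable function $\omega\ge0$ is called \emph{summable} if $\int^\infty\omega<+\infty$. The \emph{exponent} of a positive definable function $\psi$ is $\lim t\psi'(t)/\psi(t)\in[-\infty,+\infty]$.

\begin{defn}
A \emph{reference curve} is a pair $(z,g)$ of definable maps into $\R^n$ with
\[
-g(t)\in\partial\Psi(t,\cdot)(z(t)),\qquad r(t):=\|z(t)\|=o(t^{\eta/2}),\qquad\|g(t)\|=\cO(t^{-\eta/2}).
\]
It is an \emph{anchor} if $r$ is bounded and $t^{\eta-1}\|g(t)\|$ is summable. It is a \emph{balanced path} if $r(t)\to+\infty$ and
\[
g(t)=\frac{\nu(t)}{st^\eta}\,z(t)\quad\text{with}\quad\nu(t)\sim K\,\frac{tr'(t)}{r(t)},\qquad K:=\begin{cases}1&\text{if }\eta=1,\\ \alpha-1+b&\text{if }\eta=2,\end{cases}
\]
where $b\in[0,\eta/2]$ is the exponent of $r$.
\end{defn}

On a balanced path, $\nu$ is bounded and $z(t)$ is the unique minimizer of $\Psi(t,\cdot)+\frac{\nu(t)}{2st^\eta}\|\cdot\|^2$, as in \eqref{eq:path}. Appendix \ref{app:ode} derives the next result from a scalar differential equation.

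\begin{prop}\label{prop:exist}
There exists an anchor or a balanced path.
\end{prop}

\subsection{Estimates shared by the first and second-order methods}

Both algorithms have the form $y_k=x_k+\alpha_k(x_k-x_{k-1})$, $x_{k+1}=\prox_{s\hat\Phi_k}(y_k-s\nabla\Phi_k(y_k))$, with $\alpha_k=0$ when $\eta=1$. Put $d_k:=x_{k+1}-y_k$. The subgradient inequality for $\hat\Phi_k$, the convexity of $\Phi_k$ and the descent lemma give the standard estimate
\begin{equation}\label{eq:basic}
s\Psi_k(x_{k+1})+\tfrac12\|x_{k+1}-x\|^2\le s\Psi_k(x)+\tfrac12\|y_k-x\|^2-\tfrac{1-sL_k}2\|d_k\|^2\quad\text{for all }x\in\R^n.
\end{equation}
Given a reference curve $(z,g)$, define
\begin{gather*}
G(t,w):=\Psi(t,z(t)+w)-\Psi(t,z(t))+\langle g(t),w\rangle\ge0,\qquad w_{k+1}:=x_{k+1}-z_k,\\
m_k:=z_k-z_{k-1}-\alpha_k(z_{k-1}-z_{k-2}),\qquad e_k:=sg_k-m_k .
\end{gather*}
Since $G\ge0$, we have
\begin{equation}\label{eq:gap}
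\Psi_k(x_{k+1})-\Psi_k(x)\le G_k(w_{k+1})+\|g_k\|\,\|x_{k+1}-x\|\quad\text{for all }x\in\R^n.
\end{equation}
Let $\hat w_k:=w_k+\alpha_k(w_k-w_{k-1})=y_k-z_k+m_k$. In \eqref{eq:basic} take $x=z_k+u$, add $s\langle g_k,w_{k+1}\rangle-s\Psi_k(z_k)$ to both sides and complete the square. For all $u\in\R^n$ this yields
\begin{equation}\label{eq:frame}
\begin{gathered}
sG_k(w_{k+1})+\tfrac12\|w_{k+1}-u\|^2\le sG_k(u)+\tfrac12\|\hat w_k+e_k-u\|^2+\chi_k,\\
\text{where}\quad\chi_k:=\tfrac{sL_k}2\|d_k\|^2-\tfrac12\|d_k-sg_k\|^2 .
\end{gathered}
\end{equation}
Thus $(w_k)$ is a perturbed run on functions that are all minimized at $0$. We measure the perturbation by the \emph{defect}
\[
D_k:=1+\sum_{j\le k}t_j^{\eta-1}\|e_j\|+\Big(\sum_{j\le k}t_j^{2\eta-2}\|g_j\|^2\Big)^{1/2}.
\]

\begin{lem}\label{lem:defect}
For an anchor, $D_k=\cO(1)$, $t_k^\eta(\|e_k\|+\|g_k\|)\to0$ and $t_k\|z_k-z_{k-1}\|\to0$. For a balanced path, $D_k=o(r_k)$, $t_k^\eta(\|e_k\|+\|g_k\|)=\cO(r_k)$ and $\|z_k-z_{k-1}\|=o(r_k)$.
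\end{lem}

The proof is in Appendix \ref{app:ode}. It remains to control the change of $G$ in time. If $G$ did not depend on $t$, convexity would give $G((1-\lambda/t)w)\le(1-\lambda/t)G(w)$, which drives the classical analysis. We recover this inequality by replacing the scalar $\lambda$ on the left with a matrix.

Put $\bar\alpha:=\alpha-1$, taking $\alpha=4$ if $\eta=1$, and fix $\lambda\in(2,\bar\alpha)$. For an $n\times n$ matrix $N$ let
\[
q_N(v,w):=\tfrac12\|v\|^2+\big\langle Nw,v+\tfrac{\bar\alpha}2w\big\rangle .
\]
For symmetric $N$ this equals $\frac12\|v+Nw\|^2+\frac12\langle N(\bar\alpha I-N)w,w\rangle$. By compactness, the symmetric matrices with spectrum in $[\lambda-2,\lambda]$ have a compact semialgebraic neighborhood $\cN$ such that, for some $\mu>0$ and all $N\in\cN$,
\begin{equation}\label{eq:coercive}
q_N(v,w)\ge\mu(\|v\|^2+\|w\|^2),\qquad\mu\|w\|^2\le\langle Nw,w\rangle\le(\bar\alpha-\mu)\|w\|^2 .
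\end{equation}

\begin{lem}[Transport]\label{lem:transport}
For every reference curve there are $T$, a summable $\omega$, and definable maps $N(t,R)\in\cN$ and $p(t,R)\in\R^n$, defined for $t\ge T$ and $1\le R\le t^{\eta/2}$, such that:
\begin{enumerate}
\item[(i)] $\|N-N^\top\|\le t\omega(t)$ and $\|p\|\le t\omega(t)R$.
\item[(ii)] If $\|w\|\le R$ and $t^\eta G(t,w)\le R^2$, then
\[
G\Big(t+1,\ w-\frac{N(w-p)}{t+1}\Big)\le\Big(1-\frac\lambda{t+1}\Big)G(t,w)+\omega(t)\frac{R^2}{t^\eta}.
\]
\item[(iii)] For fixed $R$, and with $C$ independent of $R$ and $l$,
\[
\sum_{k\ge l}\|N_{k+1}-N_k\|\le C,\qquad\sum_{k\ge l}\|p_{k+1}-p_k\|\le CR\sup_{k\ge l}t_k\omega_k .
\]
\end{enumerate}
\end{lem}

We prove this in Appendix \ref{app:aux}, using John ellipsoids of the sublevel sets of $G$. The fact that $\omega$ does not depend on $R$ is what lets us handle unbounded runs.

\section{Bilevel Proximal-Gradient method}

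We start with Algorithm \ref{alg:first}, so $\eta=1$ in this section.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$x_1\in\R^n$, $s>0$ with $sL<2$}
\For{$k=1,2,\dots$}{$x_{k+1}:=\prox_{s\hat\Phi_k}\big(x_k-s\nabla\Phi_k(x_k)\big)$\;}
\caption{Bilevel Proximal-Gradient method}\label{alg:first}
\end{algorithm}

\begin{lem}\label{lem:first}
Let $(x_k)$ be generated by Algorithm \ref{alg:first} and let $(z,g)$ be a reference curve. Then $\|w_{k+1}\|=\cO(D_k)$. If $(D_k)$ is bounded, then $\|w_k\|$ converges and $\sum_kG_k(w_{k+1})<+\infty$. In all cases, with $C$ independent of the curve,
\begin{equation}\label{eq:cesaro}
t_kG_k(w_{k+1})\le o(1)+\frac Ck\sum_{j\le k}\big(\|w_j\|^2+t_j^2\|e_j\|^2+t_j^2\|g_j\|^2\big).
\end{equation}
\end{lem}
\begin{proof}
Taking $x=x_k$ in \eqref{eq:basic} gives $s\Psi_k(x_{k+1})+(1-\frac{sL_k}2)\|d_k\|^2\le s\Psi_{k-1}(x_k)$. So $\Psi_k(x_{k+1})$ is eventually nonincreasing and $\sum_k\|d_k\|^2<+\infty$. Next, sum \eqref{eq:basic} for a fixed $x$ and divide by $k$. As $\lim_t\Psi(t,x)$ can be made arbitrarily small, we get $\Psi_k(x_{k+1})\to0$ and $\|x_k\|^2=o(k)$. Hence
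\begin{equation}\label{eq:apriori1}
G_k(w_{k+1})\to0\qquad\text{and}\qquad\|w_k\|^2=o(k).
\end{equation}

Set $E_k:=\|w_k\|^2+2\sum_{j\ge k}\|d_j\|^2$. For large $k$ we have $\chi_k\le\|d_k\|^2$, so \eqref{eq:frame} with $u=0$ gives
\[
E_{k+1}+2sG_k(w_{k+1})\le\big(\sqrt{E_k}+\|e_k\|\big)^2 .
\]
The first two assertions follow.

For the last one, write $\xi:=d_k-sg_k$ and $\zeta:=w_k+e_k-u$, so that $w_{k+1}-u=\zeta+\xi$. Since $sL<2$, \eqref{eq:frame} gives for large $k$
\begin{equation}\label{eq:value1}
sG_k(w_{k+1})-sG_k(u)\le-\langle\zeta,\xi\rangle-\|\xi\|^2+\tfrac{sL_k}2\|\xi+sg_k\|^2\le C(\|\zeta\|^2+\|g_k\|^2).
\end{equation}
Put $A_k:=t_kG_k(w_{k+1})$ and $R^2:=1+\|w_{k+1}\|^2+A_k$. By \eqref{eq:apriori1}, $R^2\le t_k$ for large $k$. Take $(N,p)$ at $(t_k,R)$ from Lemma \ref{lem:transport}, and apply \eqref{eq:value1} at index $k+1$ with $u=w_{k+1}-N(w_{k+1}-p)/t_{k+1}$. As $t_k\omega_k\to0$, we obtain
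\[
t_kA_{k+1}\le(t_k+1-\lambda)A_k+o(1)R^2+C\big(\|w_{k+1}\|^2+t_{k+1}^2\|e_{k+1}\|^2+t_{k+1}^2\|g_{k+1}\|^2\big).
\]
Because $\lambda>2$, the total coefficient of $A_k$ is eventually at most $t_{k-1}$. Summing gives \eqref{eq:cesaro}.
\end{proof}

\begin{thm}\label{thm:first}
Let $(x_k)$ be generated by Algorithm \ref{alg:first}. Exactly one of the following cases occurs.
\begin{itemize}
\item There is an anchor. Then $(x_k)$ converges, and $\Psi_k(x_{k+1})\le\inf_B\Psi_k+o(k^{-1})$ for every ball $B$.
\item There is a balanced path. Then, for every such path,
\[
\|x_k-z_k\|=o(r_k)\qquad\text{and}\qquad\Psi_k(x_{k+1})\le\Psi_k(z_k)+\cO(r_k^2k^{-1}).
\]
\end{itemize}
\end{thm}
\begin{proof}
Suppose there is an anchor, and let $\rho>0$. By Lemmas \ref{lem:defect} and \ref{lem:first}, we can apply Lemma \ref{lem:cover} with $W_k=t_kG_k(w_{k+1})$. It gives another anchor for which $\liminf\|w_k\|\le\rho$, and thus $\lim\|w_k\|\le\rho$. An anchor is bounded and definable, so it converges. All cluster points of $(x_k)$ therefore lie in one ball of radius $\rho$. By \eqref{eq:gap} and \eqref{eq:cesaro}, also $\limsup t_k(\Psi_k(x_{k+1})-\inf_B\Psi_k)\le C\rho^2$. Letting $\rho\to0$ proves the first case.

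For a balanced path, the same lemmas give $\|w_{k+1}\|=o(r_k)$ and $t_kG_k(w_{k+1})=\cO(r_k^2)$, and we conclude with \eqref{eq:gap}. One of the cases occurs by Proposition \ref{prop:exist}, and their conclusions exclude each other.
\end{proof}

\section{Bilevel Fast Proximal-Gradient method}

We turn to Algorithm \ref{alg:second}, so $\eta=2$ in this section.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$x_0,x_1\in\R^n$, $\alpha>3$, $\gamma\ge0$, $s>0$ with $sL<1$}
\For{$k=1,2,\dots$}{
$\alpha_k:=1-\alpha/t_k$\;
$y_k:=x_k+\alpha_k(x_k-x_{k-1})$\;
$x_{k+1}:=\prox_{s\hat\Phi_k}\big(y_k-s\nabla\Phi_k(y_k)\big)$\;}
\caption{Bilevel Fast Proximal-Gradient method}\label{alg:second}
\end{algorithm}

Fix a run and a reference curve, and set
\[
v_k:=t_k(w_{k+1}-w_k),\qquad W_k:=t_k^2G_k(w_{k+1})+\|v_k\|^2,\qquad U_k:=W_k+\|w_{k+1}\|^2 .
\]
For $R\ge1$, take $(N_k,p_k)$ at $(t_k,R)$ from Lemma \ref{lem:transport}. When $t_{k-1}\ge\max\{R,T\}$, define the energy
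\begin{equation}\label{eq:energy}
E_k:=st_k^2G_k(w_{k+1})+q_{N_{k-1}}(v_k,w_k-p_{k-1}).
\end{equation}
By \eqref{eq:coercive} there is $C_0$, depending only on $s$, $\alpha$ and $\cN$, with
\begin{equation}\label{eq:compare}
U_k\le C_0(E_k+\|p_{k-1}\|^2),\qquad0\le E_k\le C_0(U_k+\|p_{k-1}\|^2).
\end{equation}

\begin{lem}\label{lem:second}
We have $U_k=o(k^2)$. Moreover, there are $k_0$ and $C$, independent of $R$, such that whenever $k\ge k_0$, $t_{k-1}\ge R$ and $U_k\le R^2$,
\begin{equation}\label{eq:dissipation}
\begin{aligned}
E_{k+1}-E_k+\frac{W_k}{Ct_k}\le{}&C\|N_k-N_{k-1}\|E_k+CR^2\omega_k+CR\|p_k-p_{k-1}\|\\
&+CRt_{k+1}\|e_{k+1}\|+Ct_{k+1}^2\big(\|e_{k+1}\|^2+\|g_{k+1}\|^2\big).
\end{aligned}
\end{equation}
\end{lem}
\begin{proof}
Let $N$ be any matrix, $p\in\R^n$ and $u:=w_{k+1}-N(w_{k+1}-p)/t_{k+1}$. Then
\begin{align*}
t_{k+1}(w_{k+2}-u)&=v_{k+1}+N(w_{k+1}-p),\\
\zeta:=t_{k+1}(\hat w_{k+1}-u)&=(1-\bar\alpha/t_k)v_k+N(w_{k+1}-p).
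\end{align*}
The difference $\frac12\|v+Nw\|^2-q_N(v,w)$ does not depend on $v$. Also, for $v=td$, expanding gives
\[
q_N(v-\bar\alpha d,w+d)=q_N(v,w)-\big(t-\tfrac{\bar\alpha}2\big)\langle(\bar\alpha I-N)d,d\rangle+\tfrac{\bar\alpha}2\langle(N-N^\top)d,w\rangle .
\]
Multiplying \eqref{eq:frame} at index $k+1$ by $t_{k+1}^2$, we therefore obtain
\begin{equation}\label{eq:step}
\begin{aligned}
st_{k+1}^2&G_{k+1}(w_{k+2})+q_N(v_{k+1},w_{k+1}-p)\le st_{k+1}^2G_{k+1}(u)+q_N(v_k,w_k-p)\\
&-\frac{t_k-\bar\alpha/2}{t_k^2}\langle(\bar\alpha I-N)v_k,v_k\rangle+\frac{\bar\alpha}{2t_k}\langle(N-N^\top)v_k,w_k-p\rangle\\
&+t_{k+1}\langle e_{k+1},\zeta\rangle+t_{k+1}^2\big(\tfrac12\|e_{k+1}\|^2+\chi_{k+1}\big).
\end{aligned}
\end{equation}

Starting from \eqref{eq:basic} instead, the same computation gives \eqref{eq:step} for large $k$, with $(\Psi,x_k)$ in place of $(G,w_k)$ and without the last line. Take there $N=2I$ and $p=x$. By convexity and $t_{k+1}(t_{k+1}-2)\le t_k^2$, the quantity
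\[
A_k:=st_k^2\Psi_k(x_{k+1})+q_{2I}\big(t_k(x_{k+1}-x_k),x_k-x\big)
\]
satisfies $A_{k+1}\le A_k+2st_{k+1}\Psi_{k+1}(x)$. Hence $\limsup A_k/t_k^2\le s\lim_t\Psi(t,x)$, which can be made arbitrarily small. Since $q_{2I}$ is positive definite, $\Psi_k(x_{k+1})$, $\|x_{k+1}-x_k\|$ and $\|x_k\|/k$ tend to zero. Together with $z=o(t)$, $z'\to0$ and $g=\cO(1/t)$, this gives $U_k=o(k^2)$.

Now let $k$ be large and $U_k\le R^2$. Then $\|p_{k-1}\|,\|p_k\|\le R$ and $\|w_k\|\le2R$. Replacing $N_{k-1}$ by $N_k$ in \eqref{eq:energy} changes $E_k$ by at most $C\|N_k-N_{k-1}\|E_k$, by \eqref{eq:coercive}. Replacing next $p_{k-1}$ by $p_k$ changes it by at most $CR\|p_k-p_{k-1}\|$. Apply \eqref{eq:step} with $(N_k,p_k)$. Lemma \ref{lem:transport}(ii) gives
\[
t_{k+1}^2G_{k+1}(u)\le\big(t_k^2-(\lambda-2)t_k\big)G_k(w_{k+1})+4R^2\omega_k .
\]
The second line of \eqref{eq:step} is at most $-\mu\|v_k\|^2/(2t_k)+CR^2\omega_k$. In the third line, $\|\zeta\|\le CR$, and $\chi_{k+1}\le C\|g_{k+1}\|^2$ because $sL<1$. These bounds add up to \eqref{eq:dissipation}.
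\end{proof}

\begin{rmk}
With $N=\lambda I$, $p=g=0$ and $z$ a fixed solution, \eqref{eq:energy} is formally the energy of \cite[Section 3]{bcch}. Here the eigenvalues of $N$ may spread over $[\lambda-2,\lambda]$. This interval fits inside $(0,\alpha-1)$ for some $\lambda$ exactly when $\alpha>3$, so no extra damping is needed.
\end{rmk}

\begin{prop}[Stability along tame curves]\label{prop:stability}
For every run of Algorithm \ref{alg:second} and every reference curve, $U_k=\cO(D_k^2)$.
\end{prop}
\begin{proof}
Let $\theta\in(0,1)$, to be fixed below. Choose $k_1\ge k_0$ such that
\[
U_k\le\theta t_{k-1}^2,\qquad t_{k-1}\omega_{k-1}\le\theta,\qquad\sum_{j\ge k}\omega_j\le\theta\qquad\text{for all }k\ge k_1 .
\]
Given $l\ge k_1$, let $k_2\ge k_1$ be the least index with $R:=t_{k_2-1}\ge D_l/\theta$. Then $R\le t_{k_1}+D_l/\theta$, so it suffices to show $U_l\le R^2$. This is clear if $l\le k_2$.

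Otherwise, let $k_2\le k<l$ and suppose that $U_j\le R^2$ for $k_2\le j\le k$, which holds for $k=k_2$. Sum \eqref{eq:dissipation} over these $j$. By \eqref{eq:compare}, Lemma \ref{lem:transport} and $D_l\le\theta R$,
\[
E_{k+1}\le C\theta R^2+C\sum_{j=k_2}^k\|N_j-N_{j-1}\|E_j,\qquad\sum_{j\ge k_2}\|N_j-N_{j-1}\|\le C .
\]
The discrete Gr\"onwall inequality and \eqref{eq:compare} give $U_{k+1}\le C_1\theta R^2$, where $C_1$ does not depend on $\theta$, $k$, $l$ or $R$. Fixing $\theta\le1/C_1$ closes the induction.
\end{proof}

\begin{thm}\label{thm:second}
Let $(x_k)$ be generated by Algorithm \ref{alg:second}. Exactly one of the following cases occurs.
\begin{itemize}
\item There is an anchor. Then $(x_k)$ converges, and $\Psi_k(x_{k+1})\le\inf_B\Psi_k+o(k^{-2})$ for every ball $B$.
\item There is a balanced path. Then, for every such path,
\[
\|x_k-z_k\|=o(r_k)\qquad\text{and}\qquad\Psi_k(x_{k+1})\le\Psi_k(z_k)+o(r_k^2k^{-2}).
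\]
\end{itemize}
\end{thm}
\begin{proof}
For a balanced path, Lemma \ref{lem:defect} and Proposition \ref{prop:stability} give $U_k=o(r_k^2)$, and we conclude with \eqref{eq:gap}.

For an anchor, they give one $R$ with $U_k\le R^2$ for all $k$. With this $R$, the right-hand side of \eqref{eq:dissipation} has a finite sum. So $E_k$ converges and $\sum_kW_k/t_k<+\infty$. As $p_k\to0$, \eqref{eq:compare} yields
\begin{equation}\label{eq:limsup}
\limsup U_k\le C_0^2\liminf U_k\qquad\text{for every anchor.}
\end{equation}
Given $\rho>0$, let $(\tilde z,\tilde g)$ be the anchor from Lemma \ref{lem:cover}, and mark its associated quantities with a tilde. By \eqref{eq:gap} with $x=\tilde z_k$ and Lemma \ref{lem:defect}, $\tilde W_k\le W_k+o(1)$. Hence $\liminf\tilde U_k\le2\rho^2$, and \eqref{eq:limsup} gives $\limsup\tilde U_k\le2C_0^2\rho^2$. Since $\tilde z$ converges and $\rho$ is arbitrary, $(x_k)$ converges, and \eqref{eq:gap} gives the rate. Exactly one case occurs, as in Theorem \ref{thm:first}.
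\end{proof}

\section{Selection at infinity}

We return to \eqref{eq:bilevel} and treat both algorithms together. Recall $\varphi$, $\kappa$ and $\delta^*$ from \eqref{eq:critical}. For $\kappa=+\infty$, fractions in $\kappa$ are read as limits.

\begin{thm}\label{thm:select}
Let $F$ and $H$ be definable, with $\argmin F=\emptyset$ and $H$ a norm. Let $(x_k)$ be generated by Algorithm \ref{alg:first} or \ref{alg:second}. Then $\|x_k\|\to+\infty$, the direction $x_k/\|x_k\|$ converges, and the following statements hold.
\begin{itemize}
\item Case $\delta<\delta^*$: As $k\to+\infty$,
\[
F(x_k)-\inf F\le k^{-\frac{\delta\kappa}{\kappa+1}+o(1)},\qquad1\le\frac{H(x_k)}{\min\{H(x):F(x)\le F(x_k)\}}\le1+k^{-\eta(1-\delta/\delta^*)+o(1)}.
\]
\item Case $\delta>\delta^*$: If $(x_k^0)$ is any run of the same algorithm with $H=0$, then $\|x_k-x_k^0\|=o(\|x_k^0\|)$.
\end{itemize}
\end{thm}
\begin{proof}
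Normalize $\inf F=0$. The proofs of Lemmas \ref{lem:first} and \ref{lem:second} show that $F(x_k)\to0$. Since $F$ is lower semicontinuous and has no minimizer, $(x_k)$ does not converge. So there is a balanced path $(z,g)$. The first assertions follow because the definable map $z/r$ converges.

Let $\delta<\delta^*$. This is equivalent to $\frac\delta{\kappa+1}<\eta-\delta$; pick $\theta$ strictly between these numbers. In \eqref{eq:path}, compare $z(t)$ with a minimizer of $F$ on $B(0,t^\theta)$:
\[
\Psi(t,z(t))\le\varphi(t^\theta)+Ct^{\theta-\delta}+Ct^{2\theta-\eta}\le Ct^{\theta-\delta}.
\]
As $H$ is a norm, $r(t)\le Ct^\theta$. Theorems \ref{thm:first} and \ref{thm:second} then give $F(x_{k+1})\le Ck^{\theta-\delta}$. Let $x'$ minimize $H$ on $\{F\le F(x_{k+1})\}$. Then $\|x'\|\le Cr_k$, and $-g_k\in\partial\Psi_k(z_k)$ gives
\[
\varepsilon_k\big(H(x_{k+1})-H(x')\big)\le\Psi_k(x_{k+1})-\Psi_k(z_k)+\|g_k\|\|x'-z_k\|\le Cr_k^2k^{-\eta}.
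\]
Since $H(x_{k+1})\ge r_k/C$, we get $1-H(x')/H(x_{k+1})\le Ck^{\theta+\delta-\eta}$. Letting $\theta\downarrow\frac\delta{\kappa+1}$ gives both rates.

Let $\delta>\delta^*$, and now let $(z,g)$ be a balanced path of the constant family $F$, so that $x_k^0=z_k+o(r_k)$. We claim that
\begin{equation}\label{eq:weak}
\sum_{j\le k}t_j^{\eta-1}\varepsilon_j=o(r_k).
\end{equation}
If $\kappa=+\infty$, the sum is bounded. Suppose $\kappa<+\infty$. The subgradient inequality at $z$ gives $\varphi(\rho)\ge\varphi(r)-\|g\|(\rho-r)$ for all $\rho$, so $|\varphi'(r)|=\|g\|\le Crt^{-\eta}$. By Lemma \ref{lem:germs}(d), $|\varphi'(r)|=r^{-\kappa-1+o(1)}$. The exponent of $r$ is thus at least $\frac\eta{\kappa+2}>[\eta-\delta]_+$, which proves \eqref{eq:weak}.

Choose a definable $\xi(t)\in\partial H(z(t))$, which is bounded. Since $\delta>\eta/2$, the pair $(z,g-\varepsilon\xi)$ is a reference curve for $F+\varepsilon H$. Its defect exceeds that of $(z,g)$ by at most a constant times the sum in \eqref{eq:weak}, so it is $o(r_k)$. Lemma \ref{lem:first} or Proposition \ref{prop:stability} gives $x_k=z_k+o(r_k)$.
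\end{proof}

\section{Discussion}

\paragraph{Problems with solutions.} Let $F,H$ be definable, and let \eqref{eq:bilevel} have a nonempty bounded solution set and finite value $H^*$. Then, for \emph{every} $\delta\in(0,\eta]$, both algorithms converge to a solution, with
\[
F(x_k)-\min F=o(k^{-\delta})\qquad\text{and}\qquad H(x_k)-H^*\le o(k^{\delta-\eta}).
\]
Indeed, $\max\{F-\min F,H-H^*\}$ has a nonempty bounded sublevel set, so all its sublevel sets are bounded. One of them contains the minimizers of every $F+\varepsilon(t)H$, and these provide an anchor with $g=0$. Therefore
\[
F(x_{k+1})-\min F+\varepsilon_k\big(H(x_{k+1})-H^*\big)\le o(k^{-\eta}).
\]
This gives the outer bound. By lower semicontinuity, the limit is a solution and $H(x_k)\to H^*$. The inner rate follows. For tame data this covers the small exponents $\delta$ left open in \cite[Figure 1]{bcch}.

\paragraph{The correspondence between the two methods.} The parallel observed in \cite{bcch} is an exact change of time. Let $K$ be the constant of Algorithm \ref{alg:second}, with $b=0$ in the finite case. The substitution $t=\sqrt{2K\tau}$ turns anchors and balanced paths for $\eta=2$ into anchors and balanced paths for $\eta=1$. Let $(\tilde x_k)$ be generated by Algorithm \ref{alg:first}, with the same step, on the family $\Psi(\sqrt{2K\tau},\cdot)$. Then either both methods converge, or
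\[
x_k-\tilde x_{\lfloor k^2/(2K)\rfloor}=o(\|x_k\|).
\]

\paragraph{Limitations.} Our results are finite-dimensional, so they do not contain the Hilbert space theorems of \cite{bcch}. The constants depend on the instance and are not explicit. In the infinite case we identify only the leading term of $x_k$.

\section{Examples}

\subsection{Logistic regression}

Let $F(x):=\frac1M\sum_{i=1}^M\log(1+e^{-\langle a_i,x\rangle})$, where the $a_i$ are the samples multiplied by their labels $\pm1$. Suppose that some $x$ satisfies $\langle a_i,x\rangle>0$ for all $i$. Then $\kappa=+\infty$ and $\delta^*=\eta$.

\begin{prop}\label{prop:logistic}
Let $H$ be a definable norm. Set $K=1$ for Algorithm \ref{alg:first} and $K=\alpha-1$ for Algorithm \ref{alg:second}. Then $x_k/\log k$ converges to a vector $\bar w$ that does not depend on the starting point. Over the set $\{w:\min_i\langle a_i,w\rangle\ge\min\{\delta,\eta\}\}$, this vector minimizes
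\[
J:=cH\ \text{ if }\delta<\eta,\qquad J:=cH+\tfrac K{2s}\|\cdot\|^2\ \text{ if }\delta=\eta,\qquad J:=\tfrac K{2s}\|\cdot\|^2\ \text{ if }\delta>\eta .
\]
If $\delta<\eta$, then $F(x_k)=\Theta(k^{-\delta})$.
\end{prop}
\begin{proof}
Put $\theta:=\min\{\delta,\eta\}$, and let $z(t)$ be the minimizer in \eqref{eq:path} with $\nu(t):=K/\log t$. Then $w(t):=z(t)/\log t$ minimizes
\[
J_t(w):=\frac{t^\theta}{\log t}F(w\log t)+t^\theta\varepsilon(t)H(w)+\frac K{2s}t^{\theta-\eta}\|w\|^2 .
\]
The last two terms converge to $J$ uniformly on bounded sets. At a feasible $w$, the first term is at most $1/\log t$. So $\limsup J_t(w(t))\le J(w)$, and $w(t)$ is bounded. Being definable, it has a limit $\bar w$. If $\langle a_i,\bar w\rangle<\theta$ for some $i$, the first term would tend to $+\infty$ along $w(t)$. Hence $\bar w$ is feasible and optimal. Now $r(t)\sim\|\bar w\|\log t$, so $tr'/r\sim1/\log t$ by Lemma \ref{lem:germs}(c). The path is therefore balanced, with $b=0$, and Theorems \ref{thm:first} and \ref{thm:second} give $x_k/\log k\to\bar w$.

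For $\delta<\eta$, these theorems and the minimality of $z_k$ also give
\[
\Psi_k(x_{k+1})\le\Psi_k(\bar w\log t_k)+o(\varepsilon_k)\le\varepsilon_k\big(C+H(\bar w)\log t_k\big).
\]
Write $\min_i\langle a_i,x_{k+1}\rangle=\delta\log t_k-\xi_k$, which is positive for large $k$. Then $F(x_{k+1})=\Theta(\varepsilon_ke^{\xi_k})$. By homogeneity, $H(x_{k+1})\ge H(\bar w)(\log t_k-\xi_k/\delta)$. Thus $e^{\xi_k}/C-H(\bar w)\xi_k/\delta\le C$, so $(\xi_k)$ is bounded.
\end{proof}

For $H=\|\cdot\|_1$, the three cases give an $\ell^1$, an elastic-net and a Euclidean maximum-margin classifier. They differ already for the single sample $a_1=(1,2)$ and small $c$. So the choice $\delta=\eta$, which solves \eqref{eq:bilevel} in the setting of \cite{bcch}, can fail at infinity. The exact order $k^{-\delta}$ agrees with the slopes reported in \cite[Section 5.2]{bcch}.

\subsection{A problem that is not tame}

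Without tameness, the two methods can behave differently even when the regularization path has finite length.

\begin{prop}
Fix $\delta\in(0,1]$, the other parameters of Algorithm \ref{alg:second} and its starting points. There is an instance of \eqref{eq:bilevel} in $\R^2$ with compact domain on which Algorithm \ref{alg:second} does not converge. On this instance, the minimizers of $F+\varepsilon H$ move monotonically along a segment, and Algorithm \ref{alg:first} converges for every schedule \eqref{eq:eps} and every starting point.
\end{prop}
\begin{proof}
Write $x=(u,v)$. Let $P_\theta$ be the triangle with vertices $(0,0)$, $(3,0)$ and $(-\theta,\theta)$, and put $\phi_\theta(x):=[v-\frac\theta{3+\theta}(3-u)]_+$. We will choose $1=\theta_0>\theta_1>\dots\to0$ and $\mu_j\in(0,2^{-j}]$, and take
\[
F:=\iota_{P_1}+\sum_{j\ge1}\mu_j\phi_{\theta_j},\qquad H(x):=\iota_{P_1}(x)-v,\qquad f=h=0 .
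\]
Then $\argmin F=[0,3]\times\{0\}$. On $P_1$, the function $F+\varepsilon H$ is positively homogeneous about $(3,0)$. It takes negative values, since $F(-\theta,\theta)=o(\theta)$. So its minimizers lie on the edge from $(0,0)$ to $(-1,1)$. As $H$ is monotone along any regularization path, minimizers $z_k$ of $F+\varepsilon_kH$ move monotonically to $0$.

For Algorithm \ref{alg:first}, \eqref{eq:basic} gives $\|x_{k+1}-z_k\|\le\|x_k-z_k\|$, so $\|x_k\|$ converges. Also $F(x_k)\to0$, by the first step of the proof of Lemma \ref{lem:first}, which does not use tameness. The norm is injective on $\argmin F$, so $(x_k)$ converges.

For Algorithm \ref{alg:second} we choose the terms inductively. Let $F_j$ consist of $\iota_{P_1}$ and the first $j$ terms, and put $\bar z:=(-\theta_j,\theta_j)$.

\emph{Step 1: the run for $F_j$ stops at $\bar z$.} The set $\partial F_j(\bar z)$ contains all short vectors of the cone spanned by $(-1,-1)$ and $(\frac{\theta_j}{3+\theta_j},1)$. This cone has $(0,1)$ in its interior. So, for some $\rho>0$ and all small $\varepsilon\ge0$,
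\begin{equation}\label{eq:sharp}
B(0,\rho\varepsilon)\subseteq\partial(F_j+\varepsilon H)(\bar z).
\end{equation}
As $F_j$ is semialgebraic, Theorem \ref{thm:second} and \eqref{eq:sharp} give $\|x_k-\bar z\|=o(k^{\delta-2})=o(\varepsilon_k)$. For large $k$ we thus have $\|y_k-\bar z\|<s\rho\varepsilon_k$, and so $x_{k+1}=\bar z$.

\emph{Step 2: a small linear term ejects the run.} Run the algorithm on $F_j+\varepsilon_l\phi_0$, where $\phi_0=v$ on $P_1$. For $l$ large, continuity and \eqref{eq:sharp} show that this run also has two consecutive iterates equal to $\bar z$. It then rests there up to $x_{l+1}$. We claim that $u_k>1$ for some $k\in[l,3l+1]$. Suppose not.

For $k>l$ we have $x_{k+1}=\prox_{sF_j}(y_k-(0,\pi_k))$, where $\pi_k:=s(\varepsilon_l-\varepsilon_k)$. Let $\Gamma$ be the epigraph of $u\mapsto[-u]_+$ and put $\Delta_k:=u_{k+1}-u_k$. By induction on $k\le3l$, the iterates lie on the boundary of $\Gamma$, and
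\begin{equation}\label{eq:slide}
\Delta_k\ge\alpha_k\Delta_{k-1}\ge0,\qquad\text{with}\quad\Delta_k=\alpha_k\Delta_{k-1}+\pi_k/2\quad\text{if }u_{k+1}<0 .
\end{equation}
Indeed, by convexity $y_k$ lies on or below that boundary, and its abscissa $\hat u$ lies in $[-\theta_j,3]$. The projection of $y_k-(0,\pi_k)$ onto $\Gamma$ is thus a boundary point with abscissa in $[\hat u,\max\{\hat u,0\}]$. It lies in $P_{\theta_j}$, where $F_j$ vanishes. Since $F_j\ge\iota_\Gamma$, this projection is $x_{k+1}$, and \eqref{eq:slide} follows.

The product of the $\alpha_k$ over $l\le k\le3l$ is at least some $c_0\in(0,1)$ independent of $l$. As $\sum_{2l<k\le3l}\Delta_k\le2$, we get $\Delta_i\le2/(c_0l)$ for $l\le i\le2l$. Hence $u_{k+1}<0$ for $l\le k\le l':=l+\lfloor c_0\theta_jl/4\rfloor$. Then \eqref{eq:slide} gives
\[
\frac2{c_0l}\ge\Delta_{l'}\ge\frac{c_0}2\sum_{l<k\le l'}\pi_k\ge\frac{l^{1-\delta}}C,
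\]
which is false for large $l$.

\emph{Step 3: passage to the limit.} Each iterate depends continuously on the inner function in the uniform norm on $P_1$. Take $l\ge j$ large, $\mu_{j+1}:=\varepsilon_l$, and $\theta_{j+1}\in(0,\theta_j/2)$ small. Then the run for $F_{j+1}$ has $u_l<0$, and $u_k>1$ for some $k>l$. Choose all later $\mu_i$ so small that these two strict inequalities also hold for $F$. The run for $F$ then has $u_k<0$ infinitely often and $u_k>1$ infinitely often.
\end{proof}

\appendix
\section{Auxiliary results}\label{app:aux}

An o-minimal structure is a family of \emph{definable} subsets of the spaces $\R^m$. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\R$ are finite unions of points and intervals. Anything described by a first-order formula in definable objects is definable. We use three published facts; see \cite{vdd} for the first two and \cite{speis} for the third.
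\begin{enumerate}
\item[(O1)] A definable function of $t$ is monotone and $C^2$ for large $t$. For definable $\psi(t,R)$, the domain of $\psi(\cdot,R)$ splits into points and intervals of monotonicity, whose number is bounded independently of $R$. A definable function on a half-plane $\{t>T\}$ is, after increasing $T$, of class $C^1$ off the graphs of finitely many definable $C^1$ functions $\xi_1<\dots<\xi_l$ of $t$.
\item[(O2)] Every definable family of nonempty sets has a definable selection.
\item[(O3)] Every o-minimal structure has an o-minimal enlargement, its Pfaffian closure, with the following property. Let $Y$ be definable and $C^1$ on a band $\{t>T,\ \xi_-(t)<y<\xi_+(t)\}$, where $\xi_\pm$ are continuous and definable, or infinite. Then every solution of $y'=Y(t,y)$ on $(T,+\infty)$ with graph in the band is definable.
\end{enumerate}
We work in this enlargement, in which $\exp$, $\log$ and all real powers are definable.

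\begin{lem}\label{lem:germs}
Let $\psi$ and $r$ be definable functions of $t$.
\begin{enumerate}
\item[(a)] A function $\psi\ge0$ is summable if and only if $\sum_k\psi_k<+\infty$, and then $t\psi(t)\to0$. If $\psi$ is bounded, then $|\psi'|$ and $|\psi(t+1)-\psi(t)|$ are summable.
\item[(b)] The exponent of $\psi>0$ equals $\lim\log\psi/\log t$. If it is a finite number $b$, then $\psi(t+\tau)/\psi(t)=1+(b\tau+o(1))/t$, uniformly for bounded $\tau$.
\item[(c)] If $r\to+\infty$ and $\psi/r\to l$, then $\psi'/r'\to l$.
\item[(d)] If $\psi>0$ tends to $0$ or $+\infty$ and has finite exponent $b$, then $t|\psi'|$ has exponent $b$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from eventual monotonicity. For the same reason, the limits of quotients of derivatives in (b) and (c) exist, so l'H\^opital's rule identifies them. The expansion in (b) follows by integrating $\psi'/\psi$. In (d), $t|\psi'|/\psi$ is bounded while $|\psi'|/\psi$ is not integrable. So $t|\psi'|/\psi$ has exponent $0$.
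\end{proof}

\begin{lem}\label{lem:uniform}
Let $X(t)$ be a definable family of nonempty sets. Let $\mathcal P(t,x,\omega)$ be a definable property that persists when $\omega$ increases. Suppose that every definable selection $x(t)\in X(t)$ satisfies $\mathcal P(t,x(t),\omega(t))$ for large $t$, with some summable $\omega$. Then one summable $\omega$ satisfies $\mathcal P(t,x,\omega(t))$ for all large $t$ and all $x\in X(t)$.
\end{lem}
\begin{proof}
Let $\omega^*(t,x):=\min\{1,\inf\{\omega\ge0:\mathcal P(t,x,\omega)\}\}$ and $\bar\omega(t):=\sup_{x\in X(t)}\omega^*(t,x)$. By (O2), some definable selection has $\omega^*(t,x(t))\ge\bar\omega(t)/2$. So $\bar\omega$ is summable, and $\bar\omega(t)+t^{-2}$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transport}]
Part (iii) follows from (i), the boundedness of $\cN$ and the uniform bound in (O1). By Lemma \ref{lem:uniform} and (O2), it suffices to prove (i) and (ii) along one definable function $R(t)\in[1,t^{\eta/2}]$. Put $\ell:=R^2/t^\eta\in[t^{-2},1]$. A superscript $+$ denotes evaluation at $t+1$.

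The domains of $\Psi(t,\cdot)$ increase with $t$, so their affine hull is eventually constant. We work in the parallel subspace, which contains the domain of $G(t,\cdot)$, and set $N=\lambda I$ on its orthogonal complement. We may therefore assume that the domains have nonempty interior.

\emph{Step 1: the sublevel sets are not too thin.} By monotonicity, $\Psi(t,\cdot)$ is bounded on a fixed ball $B_0$, uniformly for large $t$. So there is $C_2\ge1$ such that, for large $t$ and all $x\in B_0$,
\[
G(t,x-z(t))\le C_2\qquad\text{and}\qquad\|x-z(t)\|\le t^{\eta/2}.
\]
Since $G(t,0)=0$, the compact convex set
\[
Q(t):=\{w:\|w\|\le R,\ G(t,w)\le\ell\}
\]
contains $0$ and the ball $\frac\ell{C_2}(B_0-z(t))$. John's theorem \cite{john} says that a convex body lies between an ellipsoid and its dilation by the factor $n$ about its center. With (O2), it gives definable $o(t)\in\R^n$ and $A(t)=O\operatorname{diag}(\sigma_i)$, with $O$ orthogonal, such that
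\[
B(o,1)\subseteq A^{-1}Q\subseteq B(o,n).
\]
Here $\|o\|\le n$ and $\ell/C\le\sigma_i\le R$. Hence $1/C\le\sigma_i/\ell\le t^2$, and $\sigma_i/\ell$ has an exponent $b_i\in[0,2]$.

\emph{Step 2: the normalized epigraph moves slowly.} The set
\[
\cQ(t):=\{(y,\tau):Ay\in Q,\ G(t,Ay)\le\tau\ell\le\ell\}\subseteq B(0,2n)\times[0,1]
\]
is compact and convex. It contains $(0,0)$ and $B(o,1)\times\{1\}$, and hence the ball with center $\frac12(o,1)$ and radius $\varrho:=1/(2n+4)$. A definable selection $x(t)\in\cQ(t)$ satisfies $\dist(x,\cQ^+)\le\|x^+-x\|$, which is summable. By Lemma \ref{lem:uniform}, $\cQ\subseteq\cQ^++B(0,\varrho\xi)$ for some summable $\xi$. Therefore
\[
\cQ+\tfrac\xi2(o^+,1)\subseteq(1+\xi)\cQ^+ .
\]
Put $\vartheta:=(1-\frac\lambda{t+1})\ell/\ell^+$. The exponent of $\ell$ lies in $[-2,0]$, while $\lambda>2$ and $t\xi\to0$. So $\vartheta(1+\xi)\le1$ for large $t$. As $0\in\cQ^+$, we get $\vartheta\big(\cQ+\frac\xi2(o^+,1)\big)\subseteq\cQ^+$. For $w\in Q$, apply this to the point $(A^{-1}w,G(t,w)/\ell)$:
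\begin{equation}\label{eq:moved}
G\big(t+1,\ \vartheta A^+A^{-1}w+\tfrac12\vartheta\xi A^+o^+\big)\le\Big(1-\frac\lambda{t+1}\Big)G(t,w)+\xi\ell .
\end{equation}

\emph{Step 3: the matrix.} Put $N:=(t+1)(I-\vartheta A^+A^{-1})$ and $\beta_i:=\vartheta\sigma_i^+/\sigma_i$. Then
\[
N=O\operatorname{diag}\big((t+1)(1-\beta_i)\big)O^\top+(t+1)(O-O^+)\operatorname{diag}(\beta_i)O^\top .
\]
By Lemma \ref{lem:germs}(b), $(t+1)(1-\beta_i)\to\lambda-b_i\in[\lambda-2,\lambda]$. Since $\|O^+-O\|$ is summable, the second term tends to zero. So $N\in\cN$ for large $t$, and $\|N-N^\top\|\le Ct\|O^+-O\|$. Finally, put $p:=\frac{t+1}2\vartheta\xi N^{-1}A^+o^+$. As $\|A^+o^+\|\le R^+\le2R$, we have $\|p\|\le Ct\xi R$. With $\omega:=C(\xi+\|O^+-O\|)$, these bounds give (i), and \eqref{eq:moved} gives (ii).
\end{proof}

\begin{lem}\label{lem:cover}
Let $(z,g)$ be an anchor and let $(x_k)$ be bounded. Suppose that $W_k\ge t_k^\eta G_k(x_{k+1}-z_k)$ and $\sum_kW_k/t_k<+\infty$. Then for every $\rho>0$ there is an anchor $(\tilde z,\tilde g)$ such that, for infinitely many $k$, both $W_k\le\rho^2$ and $\|x_{k+1}-\tilde z_k\|\le\rho$.
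\end{lem}
\begin{proof}
Cover the sequence by finitely many balls $B^i$ of diameter $\rho/2$, and set
\[
\psi^i(t):=\min\Big\{\rho^2/t,\ t^{\eta-1}\min_{x\in B^i}G(t,x-z(t))\Big\}.
\]
Let $\psi$ be the minimum of $\rho^2/t$ and of those $\psi^i$ that are not summable. It eventually equals one of these functions, so it is not summable. Thus $W_k/t_k<\psi_k$ for infinitely many $k$. For these $k$ we have $W_k\le\rho^2$, and $x_{k+1}$ lies in a ball whose $\psi^i$ is summable. Fix such a ball that occurs infinitely often.

Let $u(t)$ be a definable minimizer of $G(t,\cdot-z(t))$ on this ball. Put $\sigma(t):=8\rho^{-2}\big(G(t,u(t)-z(t))+t^{-3}\big)$, so that $t^{\eta-1}\sigma$ is summable. Let $\tilde z(t)$ minimize $G(t,x-z(t))+\frac{\sigma(t)}2\|x-u(t)\|^2$ over $\R^n$. Comparison with $u$ gives $\|\tilde z-u\|\le\rho/2$. The optimality condition shows that $\tilde z$ and $\tilde g:=g+\sigma(\tilde z-u)$ form an anchor.
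\end{proof}

\section{Continuous-time analysis}\label{app:ode}

The radius of a reference curve is obtained from a scalar differential equation.

\begin{proof}[Proof of Proposition \ref{prop:exist}]
For $y\in\R$ let
\[
\mathcal M(t,y):=\min_{x\in\R^n}\Big\{st^{\eta-1}\Psi(t,x)+\tfrac12[\|x\|-y]_+^2\Big\},\qquad Y(t,y):=-\partial_y\mathcal M(t,y).
\]
The function $\mathcal M(t,\cdot)$ is the Moreau envelope of the convex function $\rho\mapsto st^{\eta-1}\inf_{\|x\|\le\rho}\Psi(t,x)$. So $Y$ is nonincreasing and $1$-Lipschitz in $y$, and it equals $[\|x\|-y]_+$ at every minimizer $x$. By (O1), for $t>T$ it is $C^1$ off finitely many graphs $\xi_i$. The Lipschitz bound makes it continuous across them.

For $K>0$, let $y_K$ be the solution of
\[
Ky'=Y(t,y),\qquad y(T+1)=1 .
\]
It is global and nondecreasing. Each function $K\xi_i'-Y(t,\xi_i)$ is eventually zero or of strict constant sign. In the first case, uniqueness shows that $y_K$ eventually equals $\xi_i$ or avoids it. In the second, $y_K$ meets $\xi_i$ at most once for large $t$. So $y_K$ eventually equals some $\xi_i$ or stays in one band. By (O3), it is definable for large $t$.

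For any fixed $x$, convexity gives
\[
K(y_K-\|x\|)y_K'\le\mathcal M(t,\|x\|)\le st^{\eta-1}\Psi(t,x).
\]
Integrating and using $\inf\Psi=0$ yields $y_K^2=o(t^\eta)$. For $K\le K'$, comparison gives $y_{K'}\le y_K$. Hence $Ky_K'\le K'y_{K'}'$, and so $y_K\le(K'/K)y_{K'}$. All $y_K$ therefore have the same exponent $b\in[0,\eta/2]$. Take $K=1$ if $\eta=1$ and $K=\alpha-1+b$ if $\eta=2$, and write $y=y_K$.

Let $z(t)$ be a definable minimizer in $\mathcal M(t,y(t))$. The optimality condition says that $-g\in\partial\Psi(t,\cdot)(z)$ for
\[
g:=\frac{Ky'}{st^{\eta-1}}\,\frac z{\|z\|},
\]
where $g=0$ if $y'=0$. Moreover $r\le y+Ky'$, with equality if $y'>0$. As $y'=\cO(y/t)$, the pair $(z,g)$ is a reference curve. If $y$ is bounded, then $y'$ is summable and $(z,g)$ is an anchor. Otherwise $r\sim y\to+\infty$, and $r'\sim y'$ by Lemma \ref{lem:germs}(c). Then $(z,g)$ is a balanced path with $\nu=Kty'/r$.
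\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:defect}]
Put $\Delta(t):=z(t)-z(t-1)$. Then $m(t)=\Delta(t)$ if $\eta=1$, and $m(t)=\Delta(t)-(1-\alpha/t)\Delta(t-1)$ if $\eta=2$.

For an anchor, $\|\Delta\|$ is summable, so $t\Delta(t)\to0$. If $\eta=2$, then
\[
tm(t)=\big(t\Delta(t)-(t-1)\Delta(t-1)\big)+\bar\alpha\Delta(t-1),
\]
which has summable norm by Lemma \ref{lem:germs}(a). In both cases $t^{\eta-1}(\|e\|+\|g\|)$ is summable, and the assertions follow.

For a balanced path, let $\bar w:=\lim z/r$ and $\psi:=tr'$. By Lemma \ref{lem:germs}(d), $\psi$ has exponent $b$. By parts (c) and (a) of that lemma, $tz'=\psi u$ with $u(t)\to\bar w$ and $tu'(t)\to0$. Differentiating gives $t^2z''=\psi\,((b-1)\bar w+o(1))$. The first and second differences of $z$ are averages of $z'$ and $z''$ over $[t-2,t]$. Hence, for both values of $\eta$,
\[
t^\eta m(t)=\psi(t)\big(K\bar w+o(1)\big),\qquad st^\eta g(t)=\nu(t)z(t)=\psi(t)\big(K\bar w+o(1)\big).
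\]
So $t_k^{\eta-1}\|e_k\|=o(r'(t_k))=o(r_k-r_{k-1})$, and the first sum in $D_k$ is $o(r_k)$. Since $\psi=\cO(r)$, we also have $t^\eta(\|e\|+\|g\|)=\cO(r)$ and $\|\Delta\|=o(r)$. The second sum in $D_k$ is at most $C\sum_{j\le k}r_j^2/t_j^2$. This is $o(r_k^2)$, because $r$ eventually increases to $+\infty$.
\end{proof}

\end{document}
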